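# Learning Identifiable Gaussian Bayesian Networks in Polynomial Time: Optimal Sample Complexity and Square-Root Dependence on the Variance

Claude

*Autonomous unpublished manuscript*

## Abstract

Ghoshal and Honorio gave a polynomial-time algorithm that learns a Gaussian Bayesian network with equal noise variances from $O(k^4\log p)$ samples, where $p$ is the number of variables and $k$ bounds the Markov blankets. Their bound needs a faithfulness condition and grows quadratically with the largest marginal variance $v$. Later polynomial-time guarantees remain superlinear in $k$ in the worst case, and at least linear in $v$. We improve both dependences, without faithfulness, incoherence or eigenvalue conditions. For bounded variances and edge weights of magnitude in $[b,1]$, our algorithm recovers the graph from $O((k/b^2+1/b^4)\log p)$ samples, and we prove a matching lower bound. For unbounded variances, an iterated version has sample complexity growing only as $\sqrt v$. The exponents in the running times are absolute constants.

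## 1 Introduction

**Motivation.** The directed acyclic graph (DAG) of a Gaussian Bayesian network (GBN) is determined by its distribution when all noise variances are equal [13]. Exhaustive search over parent sets recovers it from few samples, but takes time $p^{O(d)}$ for in-degree $d$. Known algorithms that are polynomial in both $p$ and $d$ pay two statistical prices. Their guarantees contain extra powers of the degree, and they grow at least linearly with the largest marginal variance. The second price can be severe because variance accumulates along directed paths. On a path with unit weights it already reaches $p$ times the noise variance.

**Contribution.** Normalize the noise variance to one. Let the edge weights have magnitudes in $[b,w]$ with $b\le1$. Let $v$ and $\tau$ bound the diagonals of the covariance and precision matrices, respectively. We show that the DAG can be recovered in polynomial time, with probability $1-\delta$, from either

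$$
O\Big(d+\Big(\frac1{b^4}+\frac{v\tau}{b^2}\Big)\log\frac p\delta\Big)
\quad\text{or}\quad
O\Big(\Big(\frac1{b^4}+\frac{\tau}{b^2}+d\sqrt{v\tau}\,\log\frac{2w}b\Big)\log\frac{pw}{b\delta}\Big)
$$

samples. The first bound is minimax optimal in $k,b,p$ and $\delta$ for networks with bounded weights, bounded variances and Markov blankets of size at most $k$. To our knowledge, the second is the first guarantee for general DAGs that is sublinear in $v$ and has running time polynomial in both $p$ and $d$.

The square root comes from multiplying two small errors. With $m$ samples, regression in an $\ell_1$ ball of radius $r$ has prediction error of order $1+r\sqrt{v\log p/m}$. The part of the network already learned converts prediction error into coefficient error, with a factor $\sqrt{\tau\log p/m}$. The variance therefore enters only through $r\sqrt{v\tau}\log p/m$. We show that this conversion works even though the learned part has estimated weights and arbitrarily large variances.

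## 2 Related Work

Ghoshal and Honorio [6] estimate the precision matrix $\mathbf\Omega$ and repeatedly remove terminal vertices. They later dispensed with their faithfulness condition [7]. Chen, Drton and Wang [2] construct an ordering from the roots by comparing conditional variances. Gao, Tai and Aragam [5] show that this approach, with exhaustive search, needs $O(d\log(p/d))$ samples when $b$ and the extreme eigenvalues are treated as constants.

The closest results are those of Daskalakis, Kandiros and Yao [3] and of Shin, Kang, Lee and Park [15]. The table takes unit noise variance and omits constants and the dependence on $\delta$.

| Method | Samples | Time |
|---|---|---|
| [6], leading term, under faithfulness | $v^2\lVert\mathbf\Omega\rVert_1^4\,b^{-2}\log p$ | polynomial |
| [3], exhaustive search | $(b^{-4}+\tau b^{-2})\,d\log(p/d)$ | $p^{O(d)}$ |
| [3], Lasso | $v\,d^4\tau^3b^{-4}\log p$ | polynomial |
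| [15] | $(v^2b^{-4}+d\,v\lVert\mathbf\Omega\rVert_2\,b^{-2})\log p$ | $O(np^3+p^4)$ |
| Theorem 1(a) | $d+(b^{-4}+v\tau b^{-2})\log p$ | $O((n+d^3)p^2)$ |
| Theorem 1(b) | $(b^{-4}+\tau b^{-2}+d\sqrt{v\tau}\log\frac{2w}b)\log\frac{pw}b$ | $O(n^2p^3)$ |

For the smallest valid $\tau$ we have $\tau\le\|\mathbf\Omega\|_2\le\|\mathbf\Omega\|_1$. A lower bound of order $(b^{-4}+\tau b^{-2})\log p$ is proved in [3]. Its statement does not restrict variances or weights, so we give a construction in which both are bounded.

Two ingredients of our method appear in [15]. One is that held-out ordering scores need to be accurate only for vertices whose parents have all been found. The other is the recovery of direct effects from the residuals of earlier vertices, for which they obtain the rate $d+v\tau b^{-2}\log p$ *given a correct ordering*. Their bottleneck is finding that ordering. Theorem 1(a) removes the bottleneck by proposing parents first and using the proposals to find the ordering. Theorem 1(b) improves the dependence on $v$ even when the ordering is given. Their results also cover some models with unequal noise variances, which we do not treat.

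Our correction step is a form of debiasing [16, 17]; see [10] for Gaussian designs with known covariance. Recentering an $\ell_1$ ball while shrinking its radius is used in stochastic optimization [1], where restricted strong convexity gives the contraction. Here the contraction comes from debiasing with the learned network.

## 3 Preliminaries

Let $\mathsf G$ be a DAG on $[p]$, where $p\ge2$. Write $\pi(j)$ and $\phi(j)$ for the parents and children of $j$. The Markov blanket of $j$ consists of its parents, its children and their other parents. We observe $n$ independent copies of

$$
X=\mathbf BX+N,\qquad N\sim\mathcal N(0,\sigma^2\mathbf I),
$$

where $B_{j,i}\ne0$ exactly when $i\in\pi(j)$, and $\sigma>0$ is unknown. Put $\mathbf A=\mathbf I-\mathbf B$. The covariance matrix is $\mathbf\Sigma$, and $\mathbf\Omega=\mathbf\Sigma^{-1}=\sigma^{-2}\mathbf A^\top\mathbf A$.

A set $T$ is *ancestral* if it contains the parents of each of its vertices. A vertex $j\notin T$ is *ready* for $T$ if $\pi(j)\subseteq T$. Every proper ancestral set has a ready vertex.

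Let $\mathcal H$ be the space of linear forms $u^\top X$, with inner product $\langle U,V\rangle=\mathbb E[UV]$ and norm $\|U\|$. If a form has estimated coefficients, these are held fixed in the expectation. A *batch* is a set of samples, and $\mathbb E_m$ denotes the average over a batch of size $m$. Different batches are disjoint. The letter $C$ denotes absolute constants that may change between occurrences. Running times count arithmetic operations and comparisons.

### 3.1 Assumptions

**Assumption 1.** The learner knows numbers $d\in[p]$, $b\in(0,1]$, $w\ge b$ and $\tau,v\ge1$ such that

1. $|\pi(j)|\le d$ for every $j$;
2. $b\le|B_{j,i}|\le w$ for every edge;
3. $\sigma^2\Omega_{i,i}=1+\sum_cB_{c,i}^2\le\tau$ for every $i$;
4. $\Sigma_{i,i}\le v\sigma^2$ for every $i$.

Every equal-variance GBN satisfies these conditions for some parameter values, and the values may depend on $p$. The choice $w=\sqrt\tau$ is always valid. Each vertex has at most $\tau/b^2$ children, so

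$$D=\max\{d,\ \tau/b^2\}$$

bounds both in-degrees and out-degrees.

Our procedures are unchanged when all the data are multiplied by a positive constant. We therefore set $\sigma=1$ in the analysis, which makes $N_1,\dots,N_p$ an orthonormal basis of $\mathcal H$. In the lemmas, Assumption 1 is in force and $\ell$ is any number with $\ell\ge\log(2p)$.

## 4 Results

We begin with the population identities behind the algorithm. Equivalent statements appear in [2, 5, 15]. All proofs are in Appendix A.

**Lemma 1.** *Let $T$ be ancestral. For $i\in T$, define $Z_i^T=\sum_{c\in T}A_{c,i}N_c$.*

1. *We have $\|Z_i^T\|^2\le\tau$, and $\langle Z_i^T,X_l\rangle=\mathbf 1[i=l]$ for $l\in T$.*
2. *If $j$ is ready, then $\operatorname{Var}(X_j\mid X_{\pi(j)})=1$, and $\langle Z_i^T,X_j-\gamma^\top X_T\rangle=B_{j,i}-\gamma_i$ for every $\gamma\in\mathbb R^T$.*
3. *If $j\notin T$ is not ready, then $\operatorname{Var}(X_j\mid X_S)\ge1+b^2$ for every $S\subseteq T$.*

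By part 2, the error in each coefficient of any linear predictor is a single covariance. By part 3, it suffices to find the parents of ready vertices, since any proposal made for another vertex will fail a variance test.

### 4.1 Estimating regression coefficients

The form $Z_i^T$ involves the equations of all children of $i$ in $T$, so we must control sums of many regression errors. These errors form a martingale in topological order, and they add in squares.

**Lemma 2.** *On a batch of size $m\ge C(D+\ell)$, regress each variable on its true parents by ordinary least squares (OLS). Let $\widehat{\mathbf B}$ be the result, and put $E_c=(\widehat{\mathbf B}-\mathbf B)_{c,*}X\in\mathcal H$. Fix $h_1,\dots,h_p\in\mathcal H$, $a\in\mathbb R^p$ and $i\in[p]$. Each of the following holds with probability at least $1-e^{-10\ell}$:*

$$
\Big|\sum_c\langle E_c,h_c\rangle\Big|\le C\sqrt{\frac\ell m}\Big(\sum_c\|h_c\|^2\Big)^{1/2},\tag{1}
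$$

$$
\Big\|\sum_ca_cE_c\Big\|\le\|a\|_2,\tag{2}
$$

$$
\sum_c(\widehat B_{c,i}-B_{c,i})^2\le\tau.\tag{3}
$$

Suppose that parent sets have been assigned to the vertices of $T$. The procedure $\mathrm{Debias}(T,j,\gamma)$ uses three batches of size $m$. On the first two it regresses each $c\in T$ on its assigned parents, obtaining $\widehat{\mathbf B}'$ and $\widehat{\mathbf B}''$. It then forms

$$
\widehat Z_i=\sum_{c\in T}(\mathbf I-\widehat{\mathbf B}')_{c,i}\,\big(X_c-\widehat{\mathbf B}''_{c,*}X\big),\qquad i\in T.
$$

On the third batch it computes $\widehat\sigma^2=\min_{l\in[p]}\mathbb E_m[X_l^2]$ and returns

$$
\widetilde\beta_i=\gamma_i+\widehat\sigma^{-2}\,\mathbb E_m\big[\widehat Z_i\,(X_j-\gamma^\top X_T)\big],\qquad i\in T.
$$

Using two independent fits keeps the product of their errors centered.

**Lemma 3.** *Fix an ancestral set $T$ with its true parent sets, a ready vertex $j$, and $\gamma\in\mathbb R^T$. Let $\beta=(B_{j,i})_{i\in T}$. If $m\ge C(D+\ell)$, then with probability at least $1-e^{-5\ell}$,*

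$$
\|\widetilde\beta-\beta\|_\infty\le C\sqrt{\frac{\tau\ell}m}\;\|X_j-\gamma^\top X_T\|.
$$

The parameter $v$ appears in neither the hypothesis nor the factor multiplying the prediction error. Also, $\gamma$ need not be sparse or close to $\beta$ coordinatewise.

### 4.2 Reducing the prediction error

The procedure $\mathrm{Fit}(T,j,\bar\beta,r)$ uses one batch of size $m$ to approximately minimize

$$
f(\gamma)=\mathbb E_m[(X_j-\gamma^\top X_T)^2]\quad\text{subject to}\quad\|\gamma-\bar\beta\|_1\le r.
$$

It takes $m$ Frank–Wolfe steps from $\gamma^0=\bar\beta$. Step $s=0,\dots,m-1$ chooses a vertex $z$ of the ball minimizing $\nabla f(\gamma^s)^\top z$ and sets $\gamma^{s+1}=\gamma^s+\frac2{s+2}(z-\gamma^s)$.

**Lemma 4.** *Let $T,j,\beta$ be as in Lemma 3, and let $m\ge C\ell$. With probability at least $1-e^{-5\ell}$, whenever $\|\bar\beta-\beta\|_1\le r$, the output $\gamma$ satisfies*

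$$
\|X_j-\gamma^\top X_T\|\le C\Big(1+r\sqrt{\frac{v\ell}m}\Big).
$$

### 4.3 Our algorithm

Fix an accuracy $\alpha\in(0,b]$, a failure probability $\delta\in(0,1/2]$, and a sufficiently large absolute constant $K$. We give two ways to propose a parent set for $j$ within $T$. Both return the empty set when $T=\varnothing$. Batches are allocated once and reused for every pair $(T,j)$.

**Direct proposal.** Set $\ell=\log(p/\delta)$. Run $\mathrm{Debias}(T,j,0)$ with batch size $\lceil K(d+v\tau\ell/b^2)\rceil$. Return $\{i:|\widetilde\beta_i|>b/2\}$.

**Iterated proposal.** Set $\ell=\log(pw/(b\delta))$, $J=\lceil\log_2(2w/b)\rceil$ and $\eta_t=w2^{-t}$. Round $t$ has its own four batches, each of size

$$
m_t=\Big\lceil K\Big(D+\frac{\tau\ell}{\eta_t^2}+d\sqrt{v\tau}\,\ell\Big)\Big\rceil.
$$

Start from $\bar\beta^0=0$. For $t=1,\dots,J$:

1. Compute $\gamma=\mathrm{Fit}(T,j,\bar\beta^{t-1},d\eta_{t-1})$ on the first batch.
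2. Compute $\widetilde\beta=\mathrm{Debias}(T,j,\gamma)$ on the other three.
3. Obtain $\bar\beta^t$ from $\widetilde\beta$ by setting to zero all entries of magnitude at most $\eta_t/2$.

Return the support of $\bar\beta^J$.

**Algorithm 1.** Reserve a further test batch of size $m_0=\lceil K(d+(b^{-4}+\tau\alpha^{-2})\ell)\rceil$. Start from $T=\varnothing$ and repeat the following until $T=[p]$.

1. For each $j\notin T$, compute a proposal $S_j\subseteq T$.
2. If $|S_j|>d$, set $s_j=\infty$. Otherwise regress $X_j$ on $X_{S_j}$ in the test batch, and let $s_j$ be the residual sum of squares divided by $m_0-|S_j|$.
3. If all scores are infinite, report failure. Otherwise add to $T$, simultaneously, every $j$ with $s_j\le(1+b^2/4)\min_{l\notin T}s_l$, and assign it the parent set $S_j$.

Return the resulting DAG $\widehat{\mathsf G}$ and its OLS weights $\widehat{\mathbf B}$ on the test batch.

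**Theorem 1.** *Under Assumption 1, Algorithm 1 returns $\widehat{\mathsf G}=\mathsf G$ and $\max_{j,i}|\widehat B_{j,i}-B_{j,i}|\le\alpha$ with probability at least $1-\delta$.*

*(a) With direct proposals, it takes time $O((n+d^3)p^2)$ and uses*

$$
n=O\Big(d+\Big(\frac1{b^4}+\frac\tau{\alpha^2}+\frac{v\tau}{b^2}\Big)\log\frac p\delta\Big)\ \text{ samples.}
$$

*(b) With iterated proposals, it takes time $O(n^2p^3)$ and uses*

$$
n=O\Big(\Big(\frac1{b^4}+\frac\tau{\alpha^2}+d\sqrt{v\tau}\,\log\frac{2w}b\Big)\log\frac{pw}{b\delta}\Big)\ \text{ samples.}
$$

*All implied constants are absolute.*

**Remark 1.** To compare with [6], put $L=\|\mathbf\Omega\|_1$. We have $\Omega_{i,i}\le L$ and $|\pi(j)|b^2\le\|\mathbf A_{j,*}\|_2^2\le\|\mathbf\Omega\|_2\le L$. For $\alpha$ of order $b$, part (a) thus gives $O((vL/b^2+b^{-4})\log(p/\delta))$, replacing their factor $v^2L^4$ by $vL$. The bound printed in [6] has no $b^{-4}$ term. That term is necessary even for disjoint edges, which satisfy their assumptions when $b=4\alpha$ is small; see the proof of Theorem 2.

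**Remark 2.** Suppose $\sum_i|B_{j,i}|\le1$ for every $j$. Then $\|X_j\|^2\le1+\max_{i\in\pi(j)}\|X_i\|^2$, so $v=p$ and $w=1$ are valid. Up to logarithms, part (b) learns every such network from $b^{-4}+\tau b^{-2}+d\sqrt{\tau p}$ samples. When $v$ has order $p$, all the earlier polynomial-time bounds in Section 2 have order at least $p$.

### 4.4 Optimality

Let $\mathcal G(k,b,v)$ consist of the networks on $[p]$ with unit noise variance, Markov blankets of size at most $k$, weight magnitudes in $[b,1]$, and marginal variances at most $v$.

**Theorem 2.** *Let $2\le k<p$, $b\le1/2$, $v\ge3$ and $\delta\le1/4$. Any estimator that recovers the DAG of every network in $\mathcal G(k,b,v)$ with probability at least $1-\delta$ needs*

$$
n\ge\frac1{18}\max\Big\{\frac k{b^2},\frac1{b^4}\Big\}\log\frac p\delta.
$$

Applying Theorem 1 with $d=k$, $\tau=k+1$, $w=1$ and $\alpha=b$ gives the following.

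**Corollary 1.** *In the setting of Theorem 2, suppose either that $v=O(1)$, or that $b\ge1/p$ and $v\le(k^3b^8\log^2(2/b))^{-1}$. Then the minimax sample complexity of $\mathcal G(k,b,v)$ is*

$$\Theta\big((k/b^2+1/b^4)\log(p/\delta)\big),$$

*and it is attained in polynomial time.*

The first family in the proof of Theorem 2 has $v=3$, in-degree of order $k$, and $\|\mathbf\Omega\|_2$ of order $k^2$. For fixed $b$, the guarantee of [15] on this family has order $k^3\log p$, while ours has order $k\log p$.

**Concluding remarks.** For bounded weights and variances, polynomial running time costs only a constant factor in samples. For large variances, we have reduced the cost from linear in $v$ to $\sqrt v$. We do not prove that this exponent is optimal among efficient algorithms, and exhaustive search needs no variance bound at all [3]. By Lemma 3, any efficient improvement on the prediction bound of Lemma 4 would carry over to structure learning.

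## References

1. A. Agarwal, S. Negahban and M. Wainwright. Stochastic optimization and sparse statistical recovery: optimal algorithms for high dimensions. NIPS, 2012.
2. W. Chen, M. Drton and Y. S. Wang. On causal discovery with an equal-variance assumption. *Biometrika*, 2019.
3. C. Daskalakis, V. Kandiros and R. Yao. Learning Gaussian DAG models without condition number bounds. arXiv:2511.06164, 2025.
4. K. Davidson and S. Szarek. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, 2001.
5. M. Gao, W. M. Tai and B. Aragam. Optimal estimation of Gaussian DAG models. AISTATS, 2022.
6. A. Ghoshal and J. Honorio. Learning identifiable Gaussian Bayesian networks in polynomial time and sample complexity. arXiv:1703.01196, March 2017.
7. A. Ghoshal and J. Honorio. Learning linear structural equation models in polynomial time and sample complexity. AISTATS, 2018.
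8. D. Hsu, S. Kakade and T. Zhang. A tail inequality for quadratic forms of subgaussian random vectors. *Electron. Commun. Probab.*, 2012.
9. M. Jaggi. Revisiting Frank–Wolfe: projection-free sparse convex optimization. ICML, 2013.
10. A. Javanmard and A. Montanari. Debiasing the Lasso: optimal sample size for Gaussian designs. *Ann. Statist.*, 2018.
11. B. Laurent and P. Massart. Adaptive estimation of a quadratic functional by model selection. *Ann. Statist.*, 2000.
12. A. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.
13. J. Peters and P. Bühlmann. Identifiability of Gaussian structural equation models with equal error variances. *Biometrika*, 2014.
14. G. Raskutti, M. Wainwright and B. Yu. Restricted eigenvalue properties for correlated Gaussian designs. *JMLR*, 2010.
15. D. Shin, B. Kang, I. Lee and G. Park. Hold-out scoring for efficient Gaussian DAG learning. arXiv:2610.02785, 2026.
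16. S. van de Geer, P. Bühlmann, Y. Ritov and R. Dezeure. On asymptotically optimal confidence regions and tests for high-dimensional models. *Ann. Statist.*, 2014.
17. C.-H. Zhang and S. Zhang. Confidence intervals for low dimensional parameters in high dimensional linear models. *JRSS B*, 2014.

## Appendix A: Detailed Proofs

We use four published facts.

**(F1)** [11, Lemma 1] If $Q\sim\chi_m^2$ and $0<x\le m$, then $|Q/m-1|\le4\sqrt{x/m}$ with probability at least $1-2e^{-x}$. For fixed $U,V\in\mathcal H$, normalizing and using $4UV=(U+V)^2-(U-V)^2$ gives

$$
|\mathbb E_m[UV]-\langle U,V\rangle|\le4\sqrt{x/m}\,\|U\|\|V\|
$$

with probability at least $1-4e^{-x}$.

**(F2)** [4, Theorem II.13] For $q\le m$, the least singular value of an $m\times q$ standard Gaussian matrix is at least $\sqrt m-\sqrt q-x$ with probability at least $1-e^{-x^2/2}$.

**(F3)** [14, Theorem 1] Let $\mathbf X\in\mathbb R^{m\times p}$ have independent $\mathcal N(0,\mathbf\Sigma)$ rows, with $\max_i\Sigma_{i,i}\le v$. For absolute constants $c,c'>0$, with probability at least $1-c'e^{-cm}$,

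$$
\frac{\|\mathbf Xu\|_2}{\sqrt m}\ge\frac14\|\mathbf\Sigma^{1/2}u\|_2-9\sqrt{\frac{v\log p}m}\,\|u\|_1\qquad\text{for all }u\in\mathbb R^p.
$$

**(F4)** [9, Theorem 1] For $f(\gamma)=\|y-\mathbf M\gamma\|_2^2$ on a compact convex set $\mathcal K$, the Frank–Wolfe iterate after $s\ge1$ steps has suboptimality at most $\frac4{s+2}\max_{z,z'\in\mathcal K}\|\mathbf M(z-z')\|_2^2$.

**Proof of Lemma 1.** We have $\|Z_i^T\|^2=\sum_{c\in T}A_{c,i}^2\le\tau$. Since $T$ is ancestral, $X_T=\mathbf A_{T,T}^{-1}N_T$. Therefore $\langle Z_i^T,X_l\rangle=(\mathbf A_{T,T}^{-1}\mathbf A_{T,T})_{l,i}$, which proves part 1.

If $j$ is ready, then $X_j=\sum_{i\in T}B_{j,i}X_i+N_j$, and $N_j$ is independent of $N_T$. Part 2 follows.

If $j$ is not ready, let $a$ be the last vertex of $\pi(j)\setminus T$ in a topological order. Every other parent of $j$ lies in $T$ or precedes $a$, so its variable is orthogonal to $N_a$. Hence, for any $U$ in the span of $X_T$,

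$$
\langle X_j-U,N_j\rangle=1,\qquad\langle X_j-U,N_a\rangle=B_{j,a}.
$$

Bessel's inequality gives $\|X_j-U\|^2\ge1+b^2$. Take $U=\mathbb E[X_j\mid X_S]$. ∎

**Proof of Lemma 2.** For a root $c$ we have $E_c=0$, and we omit such vertices. For any other $c$, write $P=\pi(c)$. Let $\mathbf X_P$ be the corresponding columns of the batch, and let $\Pi_c$ be the orthogonal projection of $\mathcal H$ onto the span of $X_P$. Define

$$
\mathcal E_c=\{\mathbf X_P^\top\mathbf X_P\succeq(m/4)\mathbf\Sigma_{P,P}\},\qquad\bar E_c=E_c\mathbf 1[\mathcal E_c].
$$

For $m\ge16d$, (F2) with $x=\sqrt m/4$ shows that all these events hold except with probability $pe^{-m/32}\le\frac12e^{-10\ell}$. It remains to prove each bound for $\bar E_c$ with failure probability at most $\frac12e^{-10\ell}$.

Reveal the noise columns $\mathbf N_c$ of the batch in topological order. Before $\mathbf N_c$ is revealed, $\mathbf X_P$, $\mathcal E_c$ and all earlier errors are determined. The OLS error at $c$ is

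$$(\mathbf X_P^\top\mathbf X_P)^{-1}\mathbf X_P^\top\mathbf N_c,$$

so it is conditionally centered Gaussian with covariance $(\mathbf X_P^\top\mathbf X_P)^{-1}$. For $h\in\mathcal H$, put $y=(\langle X_l,h\rangle)_{l\in P}$. The conditional variance of $\langle\bar E_c,h\rangle$ is at most

$$
\frac4m\,y^\top\mathbf\Sigma_{P,P}^{-1}y=\frac4m\|\Pi_ch\|^2.
$$

Taking conditional expectations successively gives, for all fixed $h_c$,

$$
\mathbb E\exp\Big(\sum_c\langle\bar E_c,h_c\rangle\Big)\le\exp\Big(\frac2m\sum_c\|\Pi_ch_c\|^2\Big).\tag{4}
$$

Rescaling the $h_c$ and applying Chernoff's bound proves (1).

For the other two bounds we use Gaussian linearization, as in [8]. Suppose a random vector $Y$ in a Euclidean space satisfies

$$
\mathbb Ee^{\langle Y,g\rangle}\le e^{2\langle g,\Gamma g\rangle/m}\ \text{ for all }g,\qquad0\preceq\Gamma\preceq\mathbf I,\qquad\operatorname{tr}\Gamma\le D.
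$$

Averaging over an independent standard Gaussian $g$ gives

$$
\mathbb Ee^{m\|Y\|^2/16}=\mathbb E\,e^{\sqrt{m/8}\,\langle Y,g\rangle}\le\mathbb Ee^{\langle g,\Gamma g\rangle/4}=\det(\mathbf I-\Gamma/2)^{-1/2}\le e^{D/2}.
$$

Thus $\Pr\{\|Y\|>1\}\le e^{D/2-m/16}\le\frac12e^{-10\ell}$.

For (2), assume $\|a\|_2=1$ and take $Y=\sum_ca_c\bar E_c$. By (4), the hypothesis holds with $\Gamma=\sum_ca_c^2\Pi_c$, whose trace is at most $d$.

For (3), Lemma 1 gives

$$
\widehat B_{c,i}-B_{c,i}=\langle E_c,Z_i^{[p]}\rangle,\tag{5}
$$

and this vanishes unless $c\in\phi(i)$. Take $Y=\tau^{-1/2}(\langle\bar E_c,Z_i^{[p]}\rangle)_{c\in\phi(i)}$. Applying (4) with $h_c=g_cZ_i^{[p]}/\sqrt\tau$ for $c\in\phi(i)$ verifies the hypothesis with $\Gamma=\mathbf I$, in dimension $|\phi(i)|\le D$. ∎

**Proof of Lemma 3.** Put $R=X_j-\gamma^\top X_T$ and $\varepsilon=\sqrt{\ell/m}$. Fix $i\in T$ and write $Z=Z_i^T$. Let $E_c'$ and $E_c''$ be the errors from the first two batches. All sums below run over $c\in T$.

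Since $E'_c$ lies in the span of $X_T$, Lemma 1 gives

$$
a_c:=(\mathbf I-\widehat{\mathbf B}')_{c,i}=A_{c,i}-\langle E_c',Z\rangle,\qquad\widehat Z_i=\sum_ca_c(N_c-E_c'').
$$

By (3), $\|a\|_2\le2\sqrt\tau$. Conditionally on the first batch, (2) then gives

$$
\|\widehat Z_i\|\le2\|a\|_2\le4\sqrt\tau.\tag{6}
$$

Next, expand

$$
\langle\widehat Z_i-Z,R\rangle=-\sum_c\big\langle E_c',\langle N_c,R\rangle Z\big\rangle-\sum_c\langle E_c'',a_cR\rangle.
$$

In the first sum, the vectors $\langle N_c,R\rangle Z$ are fixed. Their squared norms sum to at most $\tau\|R\|^2$ by Bessel's inequality. In the second sum, the vectors $a_cR$ are fixed given the first batch, and their squared norms sum to at most $4\tau\|R\|^2$. Two applications of (1) yield

$$
|\langle\widehat Z_i-Z,R\rangle|\le C\varepsilon\sqrt\tau\,\|R\|.\tag{7}
$$

Condition on the first two batches and apply (F1) to the third. Together with (6) and (7), this gives

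$$
|\mathbb E_m[\widehat Z_iR]-\langle Z,R\rangle|\le C\varepsilon\sqrt\tau\,\|R\|.
$$

Every marginal variance is at least one, with equality at a root. Applying (F1) to all $p$ variables therefore gives $|\widehat\sigma^2-1|\le C\varepsilon\le1/2$. Since $|\langle Z,R\rangle|\le\sqrt\tau\|R\|$, it follows that

$$
|\widehat\sigma^{-2}\mathbb E_m[\widehat Z_iR]-\langle Z,R\rangle|\le C\varepsilon\sqrt\tau\,\|R\|.
$$

By Lemma 1, $\langle Z,R\rangle=\beta_i-\gamma_i$, so the left side equals $|\widetilde\beta_i-\beta_i|$. Over all $i$, we used at most $6p$ events, each failing with probability at most $e^{-10\ell}$. Finally, $6pe^{-10\ell}\le e^{-5\ell}$. ∎

**Proof of Lemma 4.** By (F1) and (F3), the following hold together with probability at least $1-e^{-5\ell}$: the inequality in (F3), the bound $f(\beta)=\mathbb E_m[N_j^2]\le2$, and the bounds $\mathbb E_m[X_i^2]\le2v$ for all $i$.

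Any two points $z,z'$ of the ball then satisfy $\|\mathbf X_T(z-z')\|_2^2/m\le8r^2v$. Since $\beta$ is feasible, (F4) gives $f(\gamma)\le2+32r^2v/m$. For $u=\gamma-\beta$, we obtain

$$
\frac{\|\mathbf X_Tu\|_2}{\sqrt m}\le\sqrt{f(\gamma)}+\sqrt{f(\beta)}\le3+6r\sqrt{\frac vm},\qquad\|u\|_1\le2r.
$$

Now (F3) gives

$$
\|u^\top X_T\|\le12+24r\sqrt{v/m}+72r\sqrt{v\log p/m}.
$$

The claim follows because $X_j-\gamma^\top X_T=N_j-u^\top X_T$. ∎

**Proof of Theorem 1.** Every batch has size at least $(K/2)(D+\ell)$, so the lemmas apply when $K$ is large. In case (a), put $J=1$ for the purpose of counting events.

Let $T_0=\varnothing$, and obtain $T_{h+1}$ by adding to $T_h$ all its ready vertices. These sets are deterministic and ancestral, and they reach $[p]$ in at most $p$ steps. For each $h$ and $j\notin T_h$, define the *reference proposal* $S_{h,j}$ by running the proposal procedure on $(T_h,j)$ with the true parent sets on $T_h$. There are at most $p^2$ such pairs. We analyze these proposals first and then show that the algorithm computes exactly them.

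*Direct proposals.* Let $j$ be ready for $T_h$. Since $\|X_j\|\le\sqrt v$, Lemma 3 gives $\|\widetilde\beta-\beta\|_\infty\le b/4$ for large $K$. Hence $S_{h,j}=\pi(j)$, except with probability $e^{-5\ell}$.

*Iterated proposals.* Let $j$ be ready for $T_h$. We prove by induction that

$$
\operatorname{supp}(\bar\beta^t)\subseteq\pi(j),\qquad\|\bar\beta^t-\beta\|_\infty\le\eta_t.\tag{8}
$$

This holds for $t=0$. If it holds for $t-1$, then $\|\bar\beta^{t-1}-\beta\|_1\le d\eta_{t-1}=2d\eta_t$, so Lemma 4 applies in round $t$. The resulting $\gamma$ depends only on earlier rounds and on the first batch of round $t$. We may thus condition on it and apply Lemma 3 to the other three batches. Except with probability $2e^{-5\ell}$,

$$
\|\widetilde\beta-\beta\|_\infty
\le C\sqrt{\frac{\tau\ell}{m_t}}+C\,\frac{d\sqrt{v\tau}\,\ell}{m_t}\,\eta_t
\le\Big(\frac C{\sqrt K}+\frac CK\Big)\eta_t\le\frac{\eta_t}2.
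$$

Thresholding therefore removes every non-parent. A removed coordinate has $|\beta_i|\le\eta_t$, and a retained coordinate has error at most $\eta_t/2$. This proves (8). Since $\eta_J\le b/2$, no parent is missing after round $J$, and $S_{h,j}=\pi(j)$.

*Scores.* All reference proposals, including those for vertices that are not ready, are independent of the test batch. Conditionally on a proposal $S$ with $|S|\le d$, Gaussian regression gives

$$
s_j\sim\operatorname{Var}(X_j\mid X_S)\,\frac{\chi^2_{m_0-|S|}}{m_0-|S|}.
$$

Put $x=b^2/20$. By (F1), the last factor lies in $[1-x,1+x]$ except with probability $e^{-5\ell}$. On these events and the preceding ones, Lemma 1 shows that ready vertices have scores in $[1-x,1+x]$, while all other vertices have scores at least $(1+20x)(1-x)$. For $x\le1/20$,

$$
1+x\le(1+5x)(1-x),\qquad(1+5x)(1+x)<(1+20x)(1-x).
$$

Thus step 3 selects exactly the ready vertices. By induction on $h$, the algorithm visits the sets $T_h$, computes the reference proposals and assigns the true parents.

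*Weights.* Apply (1) and (5) to OLS on the true graph in the test batch. Each coefficient has error at most $C\sqrt{\tau\ell/m_0}\le\alpha$, except with probability $e^{-5\ell}$. When $\widehat{\mathsf G}=\mathsf G$, these are the returned weights.

*Probability and sample size.* In both cases $J\le2\ell\le e^\ell$ and $e^\ell\ge p/\delta\ge4$. The total failure probability is at most

$$4Jp^2e^{-5\ell}\le4e^{-2\ell}\le\delta.$$

The sample size in (a) is the sum of its four batch sizes. In (b), $\eta_J>b/4$ gives $\sum_{t=1}^J\eta_t^{-2}\le22/b^2$, and $JD\le Jd+2\tau\ell/b^2$. Hence

$$
\sum_{t=1}^Jm_t=O\big((\tau/b^2+Jd\sqrt{v\tau})\,\ell\big).
$$

Adding the test batch and using $\alpha\le b$ proves the stated bound. The running times are derived in Appendix B. ∎

**Proof of Theorem 2.** We use a standard multiple-testing argument [12]. Suppose the class contains models $P_0,\dots,P_M$ with distinct DAGs, where $M\ge\max\{1,p/6\}$ and $\mathrm{KL}(P_t\|P_0)\le\kappa$ for every $t$.

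Under $P_0$, some alternative graph $t\ge1$ is returned with probability at most $\delta/M$. Under $P_t$, it is returned with probability at least $1-\delta$. The data-processing inequality gives

$$
n\kappa\ge(1-\delta)\log\frac M\delta-\log2\ge\frac14\log\frac M\delta\ge\frac1{12}\log\frac p\delta,\tag{9}
$$

where we used $M/\delta\ge4$ and $p\le6M$.

*First family.* Put $q=\lfloor k/2\rfloor$. Form $\lfloor p/(2q+1)\rfloor$ disjoint components with $2q+1$ vertices each, leaving the remaining vertices isolated. Under $P_0$, each component has the equations

$$
X_0=N_0,\qquad X_t=X_0-\sum_{1\le s<t}X_s+N_t,\qquad Y_t=\sum_{s=1}^qX_s+N_t'\qquad(1\le t\le q).
$$

The partial sums satisfy $U_t:=\sum_{s=1}^tX_s=X_0+N_t$. So $X_1=X_0+N_1$ and $X_t=N_t-N_{t-1}$ for $t\ge2$. These variables have variance $2$, and each $Y_t$ has variance $3$.

An alternative chooses one sink $Y_t$ in one component and adds to its equation the term

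$$
b\Big(X_0-\frac1q\sum_{s=1}^qU_s\Big)=-\frac bq\sum_{s=1}^qN_s.
$$

This creates an edge from $X_0$ with weight $b$. It changes the weight of $X_s$ to $1-b(q-s+1)/q$, which lies in $[b,1]$. The variance of the sink becomes $3-2b/q+b^2/q\le3$. Markov blankets stay within components and have size at most $2q\le k$. All these models therefore lie in $\mathcal G(k,b,3)$.

There are $M=q\lfloor p/(2q+1)\rfloor\ge\max\{1,p/6\}$ alternatives, with distinct graphs. Each changes one conditional mean by a centered variable of variance $b^2/q$, so $\kappa=b^2/(2q)$. Since $q\ge k/3$, (9) gives $n\ge k\log(p/\delta)/(18b^2)$.

*Second family.* Let $P_0$ consist of $\lfloor p/2\rfloor$ disjoint edges of weight $b$, and let each alternative reverse one edge. The covariance matrices of the affected pair are

$$
\mathbf\Sigma_0=\begin{pmatrix}1&b\\b&1+b^2\end{pmatrix},\qquad\mathbf\Sigma_1=\begin{pmatrix}1+b^2&b\\b&1\end{pmatrix}.
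$$

Both have determinant one, and $\operatorname{tr}(\mathbf\Sigma_0^{-1}\mathbf\Sigma_1)=2+b^4$. Thus $\kappa=b^4/2$, and (9) gives $n\ge\log(p/\delta)/(6b^4)$. ∎

## Appendix B: Discussion

### B.1 Computational complexity

Each pass of Algorithm 1 adds a vertex or stops, so at most $p^2$ proposals are scored. The Gram matrices of all batches take $O(np^2)$ operations in total. Given these matrices, each OLS fit or score costs $O(d^3)$.

For direct proposals, maintain the array of numbers $\mathbb E_m[\widehat Z_iX_j]$ as $T$ grows. When $c$ joins $T$, computing its fitted residual and the products of that residual with all columns costs $O(np)$. Only the forms $\widehat Z_i$ indexed by $c$ and its assigned parents change. Updating the array and the thresholded lists therefore costs $O(dp)$. Since $d\le n$, the total time is $O((n+d^3)p^2)$.

For iterated proposals, round $t$ takes $m_t$ Frank–Wolfe steps, each costing $O(m_tp)$. The OLS fits needed for debiasing are computed once per vertex and batch, at total cost $O(Jpd^3)$. Debiasing itself multiplies a residual vector by the data matrix and then by two matrices with $O(dp)$ nonzero entries, at cost $O(m_tp)$. One proposal thus costs $O(p\sum_tm_t^2)=O(n^2p)$. Since $Jd\le n$ and $d\le p$, the total time is $O(n^2p^3)$.
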